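# Third-order minimax sequential FDR and pFDR control for many homogeneous streams, and when FWE-optimal procedures must differ

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Bartroff (2021) proved first-order optimality of the sequential gap and gap-intersection rules for FDR/FNR and related error metrics. They let the number $J$ of streams grow as $o(\kappa^{1/4})$, where $\kappa=|\log(\alpha\wedge\beta)|$, and asked whether optimal procedures for different metrics must differ. We study both matters up to an additive $o(1)$ in the expected sample size, for independent streams of i.i.d. data whose log-likelihood ratios have exponential moments. Procedures may be randomized.

For homogeneous nonlattice streams and a known number of signals, a recalibrated gap rule is minimax to within $o(1)$ when $\log J=o(\kappa)$ and $J(\alpha+\beta)\kappa\to0$, and it is essentially the only such procedure. This growth rate is sharp: the conclusion fails for every gap rule if $\log J\sim\gamma\kappa$ with $\gamma>0$ small. When only bounds on the number of signals are known, $\log J=o(\kappa)$ and $\log\alpha\sim\log\beta$, thresholds that depend on the number of rejections attain the same precision. Finally, for a fixed number of possibly heterogeneous streams and $\log\alpha\sim\log\beta$, FDR/FNR and familywise error control share optimal procedures if and only if the bounds on the number of signals differ by at most one.

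## 1. Introduction

In sequential multiple testing with a common stopping time, $J$ data streams are observed until each can be classified as signal or noise. The aim is to stop early while keeping type 1 and 2 error metrics below levels $\alpha$ and $\beta$. Building on the intersection rule of De and Baron (2012), Song and Fellouris (2017) introduced the gap and gap-intersection rules and proved their first-order optimality under familywise error (FWE) control.

He and Bartroff (2021) carried this result over to every metric comparable to FWE, including the false discovery and non-discovery rates (FDR/FNR) and their positive versions (pFDR/pFNR). They also allowed $J=o(\kappa^{1/4})$, where $\kappa=|\log(\alpha\wedge\beta)|$. First-order theory cannot tell these metrics apart, and they left open whether the optimal procedures must differ asymptotically.

For fixed $J$, Liu and Song (2026) have since proved second-order optimality of such rules, meaning an excess expected sample size of $O(1)$. They remark that third-order optimality, an excess of $o(1)$, is not expected of them. Third-order theory goes back to Lorden (1977), who treated a fixed finite set of hypotheses with each entry of the error matrix constrained. Expansions and optimality results of the same precision were given by Dragalin et al. (2000) and Fellouris and Tartakovsky (2013). All of these results keep the number of hypotheses fixed.

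The present paper gives a third-order theory that is uniform in the number of streams, and answers the question of He and Bartroff. We assume exponential moments throughout. In the first three results below, the streams are also homogeneous and nonlattice.

1. Suppose the number $m$ of signals is known, $\log J=o(\kappa)$ and $J(\alpha+\beta)\kappa\to0$. Then a gap rule is minimax to within $o(1)$, and its threshold has no Bonferroni term. No procedure does this well against the pointwise optimum when $J\ge3$: the least possible worst-case excess is asymptotic to $\log(m(J-m))/(I_0+I_1)$, where $I_0,I_1$ are the Kullback–Leibler numbers (Theorem 3.1).
2. The condition $\log J=o(\kappa)$ cannot be relaxed to $\log J\le\gamma\kappa$ for any $\gamma>0$ (Theorem 3.2).
3. Suppose the number of signals lies between $\ell$ and $u$, $\log J=o(\kappa)$ and $\log\alpha\sim\log\beta$. Then thresholds depending on the number of rejections are minimax to within $o(1)$, simultaneously for each number of signals. For FDR/FNR control without prior information, constant thresholds lose at least order $\log J$ observations (Theorem 4.1 and Corollary 4.1).
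4. For fixed $J$, possibly heterogeneous streams and $\log\alpha\sim\log\beta$, a procedure can be unimprovable to third order for both FDR/FNR and FWE exactly when $u-\ell\le1$ (Theorem 4.2).

Section 2 gives the notation and the main tool. Sections 3 and 4 treat a known and a bounded number of signals. Section 5 proves the random walk estimates, and Section 6 discusses the scope of the results.

## 2. Set up and outline of the method

### 2.1 Notation and assumptions

There are $J\ge2$ independent streams. Stream $j\in[J]$ is i.i.d. with density $f_0^j$ (noise) or $f_1^j$ (signal), the two laws being distinct and mutually absolutely continuous. Its log-likelihood ratio at time $n$ is $\lambda^j(n)$, and the ordered values are $\lambda^{(1)}(n)\ge\dots\ge\lambda^{(J)}(n)$. We use two assumptions.

**(C)** For some $\theta_0>0$, each $e^{\theta_0|\lambda^j(1)|}$ is integrable under both hypotheses.

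**(H)** All streams share one fixed pair $(f_0,f_1)$, and $\lambda^1(1)$ is not supported on any set $x+h\mathbb Z$.

Let $P_A$ be the law of the data when $A$ is the set of signals. The prior information is that $A$ belongs to a class $\mathcal P$. This is either $\mathcal P_m=\{A:|A|=m\}$ with $1\le m\le J-1$, or $\mathcal P_{\ell,u}=\{A:\ell\le|A|\le u\}$ with $0\le\ell<u\le J$.

A procedure $(T,D)$ consists of a stopping time $T\ge1$, integrable under each $A\in\mathcal P$, and a set $D\subseteq[J]$ of rejections. It may use independent randomization. Put $V=|D\setminus A|$, $W=|A\setminus D|$ and $R=|D|$.

We call an error metric *regular* if $\mathrm{MTE}_{i,A}=E_A\phi_i(V,W,R)$ for $i=1,2$, where
$$J^{-1}\mathbf 1\{V\ge1\}\le\phi_1\le J\,\mathbf 1\{V\ge1\},\qquad J^{-1}\mathbf 1\{W\ge1\}\le\phi_2\le J\,\mathbf 1\{W\ge1\}.$$
FWE and the per-comparison and per-family error rates are regular. So is FDR/FNR, for which $\phi_1=V/(R\vee1)$ and $\phi_2=W/((J-R)\vee1)$.

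Let $\Delta=\Delta^{\rm MTE}(\alpha,\beta)$ be the class of procedures with $\mathrm{MTE}_{1,A}\le\alpha$ and $\mathrm{MTE}_{2,A}\le\beta$ for all $A\in\mathcal P$. Its members satisfy
$$P_A(D\ne A)\le J(\alpha+\beta).\tag{2.1}$$
The pointwise and minimax optimal sample sizes are
$$N(A)=\inf_\Delta E_AT,\qquad N_r=\inf_\Delta\max_{|A|=r}E_AT.$$

Limits are taken along arbitrary sequences with $\alpha,\beta\to0$, and membership in $\Delta$ is asserted for all large $\kappa$. Unless stated otherwise, $J$, $m$, $\ell$, $u$, $A$, the metric and the procedure may vary along the sequence. The $o(1)$ terms are therefore uniform in these quantities.

A procedure in $\Delta$ is *third-order minimax* if $\max_{|A|=r}E_AT=N_r+o(1)$, uniformly over the possible $r$. Two procedures *agree asymptotically* if the average over $|A|=r$ of $P_A\{(T,D)\ne(T',D')\}$ tends to $0$, uniformly in $r$.

### 2.2 Outline of the method

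Fix $A$. Let $S_n^j=\lambda^j(n)$ for $j\in A$ and $S_n^j=-\lambda^j(n)$ otherwise. The log-likelihood ratio of $A$ against $B$ is $Z_n^B=\sum_{j\in A\triangle B}S_n^j$. Under $P_A$ the process $e^{-Z^B_n}$ is a martingale. For a stopping time $\rho$ and an event $\Gamma$ determined by time $\rho$, Wald's likelihood ratio identity gives
$$P_B(\Gamma,\rho<\infty)=E_A[e^{-Z^B_\rho};\Gamma,\rho<\infty].\tag{2.2}$$

Let $\mathcal N_0(A)$, $\mathcal N_1(A)$ and $\mathcal N_2(A)$ consist of the sets obtained from $A$ by adding, removing and exchanging one element, respectively. A *barrier* is a positive vector $t=(t_s)_{s\in\mathcal S}$, where $\mathcal S$ is $\{0\}$, $\{1\}$, $\{0,1\}$ or $\{2\}$ and the corresponding families are nonempty. Write $t_B=t_s$ for $B\in\mathcal N_s(A)$, and call $s$ the type of $B$. With $B$ ranging over these families, define
$$G_n=\min_B(Z_n^B-t_B),\qquad \tau=\tau_A(t)=\inf\{n:G_n\ge0\}.$$

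For the rest of this section assume (C) and (H). Let $B^*$ attain the minimum at time $\tau$, with ties resolved in favor of type 1, and let $s^*$ be its type. Put
$$\Phi(t)=E_A\tau,\qquad p_s(t)=P_A(s^*=s),\qquad \mathcal E_s(t)=\sum_{B\in\mathcal N_s(A)}P_B(\tau<\infty).$$
These depend on $A$ only through $|A|$. Let $\varrho=\int\sqrt{f_0f_1}<1$. If $t_s\le3\kappa$ and $\log J\le\kappa$, Chernoff's bound gives
$$P_A(\tau>n)\le J^2e^{3\kappa/2}\varrho^n,\qquad\text{so}\qquad E_A\tau^2=O(\kappa^2).\tag{2.3}$$

A walk $Z^B$ of type $s$ has drift $I_s$, where $I_0,I_1$ are the Kullback–Leibler numbers and $I_2=I_0+I_1$. By the renewal theorem (Siegmund, 1985, Chapter VIII), its overshoot over a distant level converges in law to a variable $\chi_s$ with a bounded density. If $\sigma$ is its first strict ascending ladder epoch, then
$$\zeta_s:=Ee^{-\chi_s}=\frac{1-E_Ae^{-Z^B_\sigma}}{I_sE_A\sigma}.\tag{2.4}$$

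For any procedure, let $x_s(A)=\sum_{B\in\mathcal N_s(A)}P_B(D=A)$. The following result is proved in Section 5.

**Proposition 2.1.** *Assume (C), (H), $\log J=o(\kappa)$ and $t_s\sim\kappa$. Let $h$ be a bounded vector. Then the following hold.*

*(i) $e^{t_s}\mathcal E_s(t)=\zeta_sp_s(t)+o(1)$ and $p_s(t+h)=p_s(t)+o(1)$.*

*(ii) $\Phi(t+h)-\Phi(t)=\sum_sp_s(t)h_s/I_s+o(1)$.*

*(iii) There is $c_0>0$, depending only on $(f_0,f_1)$, such that every procedure with $\kappa P_A(D\ne A)\to0$ satisfies*
$$E_AT\ge\Phi(t)+\sum_{s\in\mathcal S}\frac1{I_s}\Big(p_s(t)-\frac{e^{t_s}x_s(A)}{\zeta_s}\Big)+c_0P_A\{T\ne\tau_A(t)\}^2-o(1).\tag{2.5}$$

Summing (ii) over bounded steps shows that, when $\mathcal S=\{s\}$ and $h=o(\kappa)$,
$$\Phi(t+h)-\Phi(t)=h/I_s+o(1+|h|).\tag{2.6}$$

The optimal stopping argument behind (2.5) is Lorden's (1977). It is accurate when only one $B$ is near the barrier at time $\tau$. The new ingredient is a proof that this remains true for $e^{o(\kappa)}$ streams, together with a proof that it fails for $e^{\gamma\kappa}$ streams when $\gamma>0$ is small.

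## 3. A known number of signals

The gap rule with threshold $c$ stops when $\lambda^{(m)}(n)-\lambda^{(m+1)}(n)\ge c$ and rejects the top $m$ hypotheses. With $\mathcal S=\{2\}$, its stopping time is $T_G=\min_{|A|=m}\tau_A(c)$. Put
$$k=m(J-m),\qquad \varepsilon=\frac{\alpha}{\phi_1(1,1,m)}\wedge\frac{\beta}{\phi_2(1,1,m)},\qquad c^*=\log(\zeta_2/\varepsilon).$$
Regularity gives $e^{-\kappa}/J\le\varepsilon\le Je^{-\kappa}$.

### 3.1 Main result, with applications to FDR/FNR and pFDR/pFNR

**Theorem 3.1.** *Assume (C) and (H), let $\mathcal P=\mathcal P_m$, and let the metric be regular. Suppose that*
$$\log J=o(\kappa)\qquad\text{and}\qquad J(\alpha+\beta)\kappa\to0.\tag{3.1}$$
*Then the following hold.*

*(1) Some gap rule with threshold $c^*+o(1)$ belongs to $\Delta$.*

*(2) Every gap rule in $\Delta$ with threshold at most $c^*+o(1)$ is third-order minimax, and $N_m=\Phi(c^*)+o(1)$.*

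*(3) Every third-order minimax procedure agrees asymptotically with these gap rules.*

*(4) The least possible worst-case excess over the pointwise optimum is*
$$\inf_\Delta\max_{|A|=m}\{E_AT-N(A)\}=(1+o(1))\frac{\log(m(J-m))}{I_0+I_1}+o(1).$$

**Proof.** We first record a criterion for error control. Let $\rho_A\ge\tau_A(c)$, for $|A|=m$, be stopping times defined symmetrically in the streams, with $ke^{-c}\le1/2$. Stop at $\min_A\rho_A$ and declare a minimizing $A$.

For a given $B$ there are at most $k^j$ sets $A$ with $|A\setminus B|=j$. Each has $P_B(\rho_A<\infty)\le e^{-jc}$ by (2.2). The sets with $j\ge2$ therefore contribute at most $2Jk^2e^{-2c}\le\phi_i(1,1,m)J^6e^{-2c}$ to $\mathrm{MTE}_{i,B}$. For $j=1$, the probability $P_B(\rho_A<\infty)$ is the same for all pairs. Hence the procedure is in $\Delta$ if
$$\sum_{B\in\mathcal N_2(A)}P_B(\rho_A<\infty)+J^6e^{-2c}\le\varepsilon.\tag{3.2}$$

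For part (1), take $\rho_A=\tau_A(c^*+\eta)$ with $\eta>0$ fixed. By Proposition 2.1(i), the left side of (3.2) is $(e^{-\eta}+o(1))\varepsilon$. Now let $\eta\to0$ sufficiently slowly.

For parts (2) and (3), every procedure in $\Delta$ has $\sum_{A\in\mathcal N_2(B)}P_B(D=A)\le\varepsilon$ for each $B$. Thus the average of $x_2(A)$ is at most $\varepsilon$. By (2.1) and (3.1) we may average (2.5) with $t=c^*$, which gives
$$\operatorname{avg}_AE_AT\ge\Phi(c^*)+c_0\operatorname{avg}_AP_A\{T\ne\tau_A(c^*)\}^2-o(1).$$
The gap rules in part (2) have $E_AT_G\le\Phi(c^*)+o(1)$ by (2.6), which proves part (2). For any third-order minimax procedure the second average must tend to $0$. Together with (2.1), this proves part (3).

For part (4), symmetry shows that the left side equals $N_m-N(A)$. Since $x_2(A)\le k\varepsilon$, (2.5) gives $N(A)\ge\Phi(c^*-\log k)-o(1)$.

To attain this bound, use the threshold $c^*-\log k+\eta$ for $A$ and the threshold $2\kappa$ for all other sets. Each $B\in\mathcal N_2(A)$ then has $P_B(D=A)\le(e^{-\eta}+o(1))\varepsilon$. All other errors have total probability at most $e^{-(2-o(1))\kappa}$. Hence $N(A)=\Phi(c^*-\log k)+o(1)$, and (2.6) completes the proof. ∎

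The metrics pFDR and pFNR are FDR and FNR divided by $P(R\ge1)$ and $P(R\le J-1)$. The pFDR/pFNR class is therefore contained in the FDR/FNR class, and the two pairs of metrics coincide when $1\le R\le J-1$ always. All procedures constructed above have $R=m$, which gives the following.

**Corollary 3.1.** *Under (C), (H) and (3.1), Theorem 3.1 holds for both FDR/FNR and pFDR/pFNR with*
$$c^*=\log\frac{\zeta_2}{m\alpha\wedge(J-m)\beta}.$$

The threshold in He and Bartroff's Corollary 3.1 is $\kappa+\log k$. For $\alpha=\beta$ it exceeds $c^*$ by $\log\{k\,(m\wedge(J-m))/\zeta_2\}$. In their simulations they instead lower the threshold until an error constraint is nearly attained. Part (2) shows that, under the assumptions above, exact calibration of this kind is third-order minimax.

### 3.2 Sharpness of the growth conditions

**Theorem 3.2.** *Assume (C) and (H), and let $\mathcal P=\mathcal P_m$. There is $\gamma_0>0$, depending only on $(f_0,f_1)$, such that every gap rule in $\Delta$ satisfies*
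$$\liminf\,(E_AT_G-N_m)>0$$
*in each of the following cases.*

*(1) $\log J/\kappa\to\gamma\in(0,\gamma_0]$, with any $m$ and any regular metric.*

*(2) The metric is FDR/FNR, $m=1$, $J\ge3$, $\alpha\le\beta$, $\log J=o(\kappa)$ and $\liminf J\beta\kappa>0$.*

In case (1), the gap rule sometimes stops while many streams crowd one side of the gap. Further observations are then unusually valuable. The next lemma, proved in Section 5, makes the crowding precise.

**Lemma 3.1.** *Assume (C) and (H). There are constants $C_0,H$, and for each integer $M\ge1$ a constant $\gamma_M>0$, with the following properties. Let $\log J\le\gamma_M\kappa$, $c\in[\kappa/3,3\kappa]$ and $\tau=\tau_A(c)$. Then, for large $\kappa$,*
$$\mathcal E_2(c)\le C_0e^{-c},\qquad P_A(G_\tau<H)\ge1/2.\tag{3.3}$$
*Let $\Gamma$ be the event that $G_\tau<H$ and at least $M$ of the values $S^j_\tau$, $j\notin A$, are within $1$ of their minimum. If also $m\le J/2$ and $\liminf\log J/\kappa>0$, then $\liminf P_A(\Gamma)>0$.*

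**Proof of Theorem 3.2.** By exchanging the roles of signal and noise, we may assume $m\le J/2$. Let $C_1$ be the mean time for a signal walk to rise by at least $1$. Choose $M$ so that
$$4C_1C_0e^{H+1}/M\le1/2,\qquad Me^{-H-1}/4\ge4C_1C_0e^H+1,$$
and take $\gamma_0<\gamma_M\wedge(1/12)$.

Consider a gap rule in $\Delta$ with threshold $c$. The threshold $2\kappa$ satisfies (3.2) and $T_G$ increases with $c$, so we may assume $c\le2\kappa$. The rule has $V=W$, so $P_A(D\ne A)\le Je^{-\kappa}$. Put $c'=c\vee(\kappa/2)$. Since $T_G\le\tau_A(c')$, symmetry and (2.2) give
$$\varepsilon\ge x_2(A)\ge E_A\Big[\sum_Be^{-Z^B_{\tau_A(c')}};D=A\Big]\ge\mathcal E_2(c')-kJe^{-\kappa-c'}.$$
By (3.3), $\mathcal E_2(c')\ge e^{-c'-H}/2$, whereas $\varepsilon\le Je^{-\kappa}$. This rules out $c'=\kappa/2$, so $c=c'$. Using (2.3) and the Cauchy–Schwarz inequality for the second bound, we obtain
$$\mathcal E_2(c)\le\varepsilon+o(e^{-c}),\qquad E_AT_G\ge\Phi(c)-o(1).\tag{3.4}$$

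For case (1), put $P_\Gamma=P_A(\Gamma)$. On $\Gamma$, choose a lowest signal walk at time $\tau$, breaking ties at random. The terms of $\sum_Be^{-Z^B_\tau}$ that involve this walk sum to at least $Me^{-c-H-1}$. Hence $P_\Gamma\le C_0e^{H+1}/M$, and $\theta:=4C_1P_\Gamma\le1/2$.

Define $\rho_A$ as follows.

- With probability $\theta$, use $\tau_A(c-H)$.
- Otherwise use $\tau_A(c)$, but on $\Gamma$ continue until the chosen walk has risen by at least $1$.

By (3.3), the first option saves at least $1/2$ in mean. Thus
$$E_A\rho_A\le\Phi(c)-\theta/2+C_1P_\Gamma=\Phi(c)-C_1P_\Gamma.$$

The continuation multiplies the conditional mean of each term involving the chosen walk by at most $e^{-1}$. By optional stopping, it does not increase the mean of any other term. Therefore
$$\sum_BP_B(\rho_A<\infty)\le\mathcal E_2(c)+\theta C_0e^{H-c}-\tfrac14Me^{-c-H-1}P_\Gamma\le\mathcal E_2(c)-e^{-c}P_\Gamma.$$
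Now $\liminf P_\Gamma>0$ and $J^6e^{-2(c-H)}=o(e^{-c})$. By (3.4), criterion (3.2) holds with $c-H$ in place of $c$. Hence $N_m\le E_AT_G-C_1P_\Gamma+o(1)$.

For case (2), the gap rule has $\mathrm{FNR}=\mathrm{FDR}/(J-1)\le\beta/2$. With probability $\theta=1\wedge(J\beta/2)$, accept all hypotheses at time $1$ instead of running it. This adds at most $\theta/J\le\beta/2$ to FNR and nothing to FDR. The saving is $\theta(E_AT_G-1)$. By (3.4) and Wald's equation, $E_AT_G\ge\kappa/(2I_2)-o(1)$, so the saving is bounded away from $0$. ∎

**Remark 3.1.** Some relation between $J$ and the larger error level is needed even at first order. For $m=1$, $\beta=1/J$ and $\alpha=e^{-J^5}$, accepting everything at time $1$ controls FDR/FNR, although $J=o(\kappa^{1/4})$. Part (3) of He and Bartroff's Corollary 3.1 should be read with such cases excluded.

## 4. Prior bounds on the number of signals

Let $\mathcal P=\mathcal P_{\ell,u}$. For $\ell\le r\le u$, let $\mathcal S_r$ contain $1$ if $r>\ell$ and $0$ if $r<u$. For $s\in\mathcal S_r$ define
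$$\varepsilon_{r,1}=\frac{r\,\alpha}{(J-r+1)\,\phi_1(1,0,r)},\qquad \varepsilon_{r,0}=\frac{(J-r)\,\beta}{(r+1)\,\phi_2(0,1,r)},\qquad t^\circ_{r,s}=\log\frac{\zeta_s}{\varepsilon_{r,s}}.$$
Let $p_{r,s}=p_s(t_r^\circ)$, computed with $|A|=r$. For $\eta>0$ put
$$t_{r,s}=t^\circ_{r,s}+\log(p_{r,s}+\eta),\qquad g=(1+\delta_1)\kappa,\qquad \delta_1=\frac{I_0\wedge I_1}{2(I_0\vee I_1)}.$$

The *count-dependent rule* stops and rejects the top $r$ hypotheses as soon as, for some $r\in\{\ell,\dots,u\}$,

- $\lambda^{(r)}(n)\ge t_{r,1}$, if $r>\ell$;
- $\lambda^{(r+1)}(n)\le-t_{r,0}$, if $r<u$; and
- $\lambda^{(r)}(n)-\lambda^{(r+1)}(n)\ge g$, if $0<r<J$.

This is a version of the gap-intersection rule of Song and Fellouris (2017) whose thresholds depend on $r$.

### 4.1 Main result, with applications to FDR/FNR and pFDR/pFNR

**Theorem 4.1.** *Assume (C) and (H), and let the metric be regular. Suppose that $\log J=o(\kappa)$ and $\log\alpha\sim\log\beta$. If $\eta\to0$ sufficiently slowly, the following hold.*

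*(1) The count-dependent rule belongs to $\Delta$.*

*(2) It is third-order minimax, and $N_r=\Psi(t_r^\circ)+o(1)$, where*
$$\Psi(t)=\Phi(t)+\sum_s\frac{p_s(t)\log p_s(t)}{I_s}.$$

*(3) Every third-order minimax procedure agrees with it asymptotically.*

**Proof.** First fix $\eta$. The rule stops at $\min_A\hat\tau_A$, where $\hat\tau_A\ge\tau_A(t_{|A|})$ also imposes the gap condition.

For part (1), let $A,B\in\mathcal P$. Pair as many elements of $A\setminus B$ as possible with elements of $B\setminus A$. At time $\hat\tau_A$, each pair contributes at least $g$ to $Z^B$. Each unpaired element has a type in $\mathcal S_{|A|}$, and so contributes at least $(1-o(1))\kappa\ge g/2$. By (2.2), decisions with $|A\triangle B|\ge2$ contribute at most
$$J\sum_{j\ge2}(Je^{-g/2})^j=o(\alpha\wedge\beta)$$
to either error rate under $B$.

If $|B|=r-1<u$, single false rejections contribute at most
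$$\phi_1(1,0,r)\,\frac{J-r+1}{r}\,\mathcal E_1(t_r)=\alpha\,\frac{p_{r,1}+o(1)}{p_{r,1}+\eta}\le\frac{(1+o(1))\alpha}{1+\eta}$$
by Proposition 2.1(i). Single false acceptances are treated in the same way.

For the upper bound in part (2), fix a small $\delta>0$. By (C), (2.3) and a union bound, outside an event of probability exponentially small in $\kappa$, every $S_n^j$ stays within $\delta\kappa$ of its mean up to time $\tau=\tau_A(t_r)$. Then $(I_0\vee I_1)\tau\ge(1-\delta-o(1))\kappa$. The gap at time $\tau$ is at least $I_2\tau-2\delta\kappa$, which exceeds $g$ for small $\delta$, so $\hat\tau_A=\tau$. Since $E_A\hat\tau_A^2=O(\kappa^2)$, it follows that
$$E_AT\le\Phi(t_r)+o(1).$$

For the lower bound, take any procedure in $\Delta$. Sum its type 1 constraints over $|B|=r-1$ and its type 2 constraints over $|B|=r+1$. Dividing by $\binom Jr$ gives
$$\operatorname{avg}_{|A|=r}x_s(A)\le\varepsilon_{r,s},\qquad s\in\mathcal S_r.\tag{4.1}$$
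Since $e^{t_{r,s}}\varepsilon_{r,s}/\zeta_s=p_{r,s}+\eta$, averaging (2.5) gives
$$\operatorname{avg}E_AT\ge\Phi(t_r)-\eta(I_0^{-1}+I_1^{-1})+c_0\operatorname{avg}P_A\{T\ne\tau_A(t_r)\}^2-o(1).$$
Proposition 2.1(ii) also gives
$$\Phi(t_r)=\Phi(t_r^\circ)+\sum_sp_{r,s}\log(p_{r,s}+\eta)/I_s+o(1).$$
Letting $\eta\to0$ slowly proves parts (2) and (3). ∎

For FDR/FNR we have
$$\varepsilon_{r,1}=\frac{r^2\alpha}{J-r+1},\qquad \varepsilon_{r,0}=\frac{(J-r)^2\beta}{r+1}.$$
If $1\le\ell<u\le J-1$, the argument before Corollary 3.1 shows that Theorem 4.1 holds for pFDR/pFNR with the same thresholds.

**Example 4.1.** Consider normal streams with a shift in mean, fixed $J$ and $\alpha=\beta$. The walks $S^j$ are then identically distributed, so $p_{r,1}\to r/J$ by symmetry and Proposition 2.1(i). Hence
$$e^{-t_{r,1}}\sim\frac J{\zeta_1}\cdot\frac{\alpha}{J-r+1}\quad\text{for FWE},\qquad e^{-t_{r,1}}\sim\frac J{\zeta_1}\cdot\frac{r\alpha}{J-r+1}\quad\text{for FDR}.$$
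Apart from the common factor, these are the critical values of Holm (1979) and, for small $\alpha$, those of Gavrilov et al. (2009).

**Corollary 4.1.** *Consider FDR/FNR control under the assumptions of Theorem 4.1.*

*(1) Let $(T,D)$ be third-order minimax, and let $\alpha',\beta'$ be any levels at which it controls FWE. For $\ell<r<u$,*
$$\max_{|A|=r}E_AT-N_r^{\rm FWE}(\alpha',\beta')\ge(1-o(1))y_r-o(1),$$
*where*
$$y_r=\frac1{I_1}\log\frac ur\ \wedge\ \frac1{I_0}\log\frac{J-\ell}{J-r}.$$
*If $I_1<I_0$, one may take $y_r=I_1^{-1}\log(u/r)$, which equals $I_1^{-1}\log J$ for $\ell=0$, $r=1$, $u=J$.*

*(2) Let $\ell=0$ and $u=J$. Consider the intersection rule, which stops when no $\lambda^j(n)$ lies in $(-a,b)$ and rejects where $\lambda^j(n)\ge b$. For any $a,b>0$ at which it belongs to $\Delta$,*
$$\max_{A\in\{\emptyset,[J]\}}(E_AT-N_{|A|})\ge(1-o(1))\frac{\log J}{I_0\vee I_1}.$$

**Proof.** For part (1), FWE control gives $\operatorname{avg}_{|A|=u}x_1(A)\le\varepsilon_{u,1}\alpha'/(u\alpha)$. Since $N_u=\Phi(t_u^\circ)+o(1)$, inequality (2.5) forces $\alpha'\ge e^{-\omega}u\alpha$ for some $\omega\to0$. The same argument at $r=\ell$ gives $\beta'\ge e^{-\omega}(J-\ell)\beta$.

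Put $h_s=y_rI_s$. The FWE levels $r\alpha e^{h_1-\omega}$ and $(J-r)\beta e^{h_0-\omega}$ are at most $\alpha'$ and $\beta'$. At these levels, Theorem 4.1 applies with $t_r^\circ$ replaced by $t_r^\circ-h+\omega$. By Proposition 2.1(i), $\Psi$ obeys the increment formula (ii). Summing that formula over bounded steps gives
$$N_r^{\rm FWE}(\alpha',\beta')\le\Psi(t_r^\circ-h+\omega)+o(1)=N_r-y_r+o(1+y_r).$$
If $I_1<I_0$, the concentration bound in the proof of Theorem 4.1 shows that $p_1(t)\to1$ whenever $t_s\sim\kappa$. We may then take $h_0=0$ and $h_1=\log(u/r)$.

For part (2), fix $\eta>0$ and put $t_0=\log(\zeta_0/(J\beta))-\eta$ and $t_1=\log(\zeta_1/(J\alpha))-\eta$. Suppose $a\le t_0$ and $b\le t_1$. Take $|A|=r=\lfloor J/2\rfloor$, so that $\varepsilon_{r,1}\le r\alpha$ and $\varepsilon_{r,0}\le(J-r)\beta$. Since $T\le\tau_A(t)$, (2.2) gives
$$x_s(A)\ge\mathcal E_s(t)-Je^{-t_s}P_A(D\ne A)=(\zeta_sp_s(t)+o(1))e^{-t_s}.$$
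Then (4.1) yields $e^\eta p_1(t)\le r/J+o(1)$ and $e^\eta p_0(t)\le1-r/J+o(1)$. Adding these gives a contradiction.

So $a>t_0$ or $b>t_1$; say the latter. Then $x_1([J])\le\mathcal E_1(t_1)$, and (2.5) gives $E_{[J]}T\ge\Phi(t_1)-o(1)$. Since $t_1-t^\circ_{J,1}=\log J-\eta$, the claim follows from (2.6) on letting $\eta\to0$. ∎

### 4.2 When optimal procedures for FDR/FNR and FWE must differ

We now drop (H) and fix $J$ and the densities. We include $\mathcal P_m$ as the case $\ell=u=m$.

Call a procedure in $\Delta$ *improvable* if, along some subsequence, another member of $\Delta$ increases no $E_AT$ by more than $o(1)$ and lowers one of them by a fixed positive amount. Unimprovable procedures exist, since any procedure that minimizes $\sum_{A\in\mathcal P}E_AT$ to within $o(1)$ is one.

**Theorem 4.2.** *Fix $J,\ell,u$ and densities satisfying (C), and let $\log\alpha\sim\log\beta$.*

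*(1) Suppose $u-\ell\le1$. Any procedure in $\Delta^{\rm FDR}(\alpha,\beta)$ or $\Delta^{\rm FWE}(u\alpha,(J-\ell)\beta)$ can be modified to lie in both. The modification takes effect with probability $o(1)$ and adds $o(1)$ to each expected sample size. In particular, some procedure is unimprovable in both classes.*

*(2) Suppose $u-\ell\ge2$. Whatever the levels $\alpha',\beta'$, no procedure is unimprovable in both $\Delta^{\rm FDR}(\alpha,\beta)$ and $\Delta^{\rm FWE}(\alpha',\beta')$.*

**Proof.** Call $A,B\in\mathcal P$ *adjacent* if they differ by one exchange when $\ell=u$, or by one element when $\ell<u$. Call all other distinct pairs *distant*. We first show that only adjacent errors matter.

There is $\delta>0$ such that, outside an event of exponentially small $P_A$-probability, for all $n$,
$$\min_{B\text{ adjacent}}Z^B_n\ge(1-\delta)\kappa\quad\Longrightarrow\quad\min_{B\text{ distant}}Z^B_n\ge(1+\delta)\kappa.\tag{4.2}$$
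If $\ell=u$, this holds because each distant walk is a sum of at least two adjacent ones. If $\ell<u$, then $A\triangle B$ contains some $j$ with $A\triangle\{j\}\in\mathcal P$, so a distant walk is an adjacent walk plus at least one further $S^i$. By (C), there are $c_1,c_2>0$ such that, with exponentially high probability, no $S^j$ reaches $\kappa/2$ before time $c_1\kappa$ and every $S^j$ exceeds $c_2\kappa$ from then on. This proves (4.2) with $\delta=(c_2/2)\wedge(1/3)$.

Now take any procedure with $\max_BP_B(D\ne B)\le e^{-(1-o(1))\kappa}$. At time $T$, keep its decision if all of the following hold:

- $D\in\mathcal P$;
- the right side of (4.2) holds with $A=D$;
- an independent coin with success probability $1-\kappa^{-2}$ succeeds.

Otherwise, sample afresh until some member of $\mathcal P$ has log-likelihood ratio at least $2\kappa$ against all the others, and declare it. This takes mean time $O(\kappa)$.

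By (2.2),
$$P_A(D=A,\ Z_T^B<z)\le e^zP_B(D=A).\tag{4.3}$$
Taking $z=(1-\delta)\kappa$ and using (4.2), we see that resampling has probability $O(\kappa^{-2})$. Its mean cost is therefore $o(1)$. The new decision $D'$ lies in $\mathcal P$ and satisfies, for $A\ne B$,
$$P_B(D'=A)\le(1-\kappa^{-2})P_B(D=A)\mathbf 1\{A,B\text{ adjacent}\}+2e^{-(1+\delta)\kappa}.$$
Suppose the contributions of adjacent errors alone meet the constraints, at levels of order at least $\alpha$ and $\beta$. The last display shows that the modified procedure then meets the full constraints.

For part (1), when $u-\ell\le1$ every adjacent error with a false rejection has $V/R=1/u$. Every adjacent error with a false acceptance has $W/(J-R)=1/(J-\ell)$. The two classes thus impose the same constraints on adjacent errors, so the modification puts a member of either class into both. An improvement in one class can likewise be moved to the other, which gives the last assertion.

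For part (2), let $(T,D)$ belong to both classes. Pass to a subsequence on which $\alpha'/\alpha$ and $\beta'/\beta$ converge in $[0,\infty]$. Say that $r$ is *slack* for a class if both of the following hold for $B\in\mathcal P$: adjacent type 1 errors at $|B|=r-1$ fall short of their level by a fixed multiple of $\alpha$, and adjacent type 2 errors at $|B|=r+1$ fall short by a fixed multiple of $\beta$. There are three cases.

- If $\lim\alpha'/\alpha<u$, FWE control makes $r=u$ slack for FDR/FNR.
- If $\lim\beta'/\beta<J-\ell$, it makes $r=\ell$ slack for FDR/FNR.
- Otherwise $r=\ell+1$ is slack for FWE. Indeed, FDR/FNR control bounds the relevant probabilities by $(\ell+1)\alpha$ and $(J-\ell-1)\beta$, and $\ell+1<u$.

Fix $A$ of a slack size $r$. Let $t_0=|\log\beta|-2H$ and $t_1=|\log\alpha|-2H$, restricted to $\mathcal S_r$. By (4.3) and FDR/FNR control,
$$P_A\{T<\tau_A(t+H)\}\le J^2e^{-H}+o(1).$$
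If $\tau_A(t)=\tau_A(t+H)$, some walk jumps across $[t_B,t_B+H)$. A walk with positive drift makes a uniformly bounded expected number of visits to unit intervals. This event therefore has probability at most $C\sum_B\sum_{i\ge0}P_A(Z^B_1>H+i)$. For a large fixed $H$ it follows that $P_A\{\tau_A(t)<T\}\ge1/2$.

With a small fixed probability $\theta$, stop at $\tau_A(t)$ and declare $A$ whenever this time precedes $T$. No sample size increases, and $E_AT$ falls by at least $\theta/2$. The only error probabilities that can increase are the $P_B(D=A)$.

For adjacent $B$ the increase is at most $\theta e^{2H}\alpha$ or $\theta e^{2H}\beta$, according to the type of error, and the slack absorbs it. For distant $B$ it is at most $e^{-\min_st_s}$, by (2.2) and optional stopping, because $e^{-Z^B}$ is an adjacent term times a nonnegative martingale of mean $1$. The modification above therefore applies, and it yields an improvement in the class for which $r$ is slack. ∎

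## 5. Proofs of the random walk estimates

We assume (C) and (H) throughout this section, and write $P,E$ for $P_A,E_A$.

### 5.1 Quantiles of a single walk

Let $S_n$ be a signal or noise walk with drift $I$. Write $F_n$ for its distribution function, $Q_n(v)=\min\{x:F_n(x)\ge v\}$ and $\pi_n(x)=F_n(x+1)-F_n(x)$.

We use the local large deviation theorem for nonlattice sums (Stone, 1967; Borovkov, 2013, Chapter 9). It states that, for some $\delta_0>0$, uniformly in $|x/n-I|\le\delta_0$,
$$\pi_n(x)=(1+o(1))\,n^{-1/2}w(x/n)\,e^{-n\Lambda(x/n)}.\tag{5.1}$$
Here $w$ is continuous and positive. The rate function $\Lambda$ is smooth and strictly convex, with $\Lambda(I)=\Lambda'(I)=0$.

**Lemma 5.1.** *There is an integer $q$ with the following property. For each integer $d\ge2$ there is $\delta>0$ such that, for large $n$ and $e^{-\delta n}\le v\le v'\le1-e^{-\delta n}$:*

*(a) $Q_{n+q}(v)\ge Q_n(v)+1$;*

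*(b) $e^{Q_n(v)-Q_n(v')}\le e^2(v/v')^d$;*

*(c) for each fixed $\delta'>0$ there is $C$ such that $v\le C\pi_n(Q_n(v))$ whenever $v\le e^{-\delta'n}$.*

**Proof.** By Chernoff's bound, a small $\delta$ places $Q_n(v)/n$ in any prescribed neighborhood of $I$. We consider only $x$ with $x/n$ in such a neighborhood. By (5.1), we may arrange that $\pi_n(x-j)\ge\pi_n(x)/2$ for $1\le j\le2d$.

For (a), we may also arrange that $\pi_n(x+j)\le Ce^{j/4}\pi_n(x)$ for all $j\ge0$, with $C$ independent of $d$. Within the range of (5.1) this follows from convexity. Outside that range, $j\ge\delta_0n/2$ while $\pi_n(x)\ge e^{-\delta_0n/8}$. Conditioning on the last $q$ steps gives
$$F_{n+q}(x+1)-F_n(x)\le-\pi_n(x-1)P(S_q\ge2)+\sum_{j\ge0}\pi_n(x+j)P(S_q<1-j).$$
Since $P(S_q<1-j)\le e^{(1-j)/2}\varrho^q$, the right side is negative for all sufficiently large $q$. Letting $x\uparrow Q_n(v)$ proves (a).

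For (b), we have $F_n(x)\ge d\pi_n(x)$, so $F_n(x+1)\le e^{1/d}F_n(x)$. Iterate this from $x=Q_n(v)-1$, where $F_n(x)<v$. The result is
$$v'\le v\exp\{(Q_n(v')-Q_n(v)+2)/d\}.$$

For (c), put $x=Q_n(v)$. Since $F_n(x-1)<e^{-\delta'n}$, (5.1) keeps $x/n$ below $I$ by a fixed amount. By convexity, $\pi_n(x-j)\le Ce^{-\theta'j}\pi_n(x)$ for some $\theta'>0$, as long as $x-j$ is in the range of (5.1). The mass below that range is at most $Ce^{-n\Lambda(I-\delta_0)}\le\pi_n(x)$. Hence $v\le F_n(x)\le C\pi_n(x)$. ∎

### 5.2 Only one set is near the barrier

Let $t_s\in[\kappa/3,3\kappa]$ and $\log J\le\kappa$. By (C) and (2.3), there are $c_1,c_2>0$ such that both $\tau-1$ and $\tau$ lie in $\mathcal W=[c_1\kappa,c_2\kappa]$, except with probability exponentially small in $\kappa$. Put $U^s_n=\min_{B\in\mathcal N_s(A)}Z^B_n$, so that $U^2_n=U^0_n+U^1_n$.

We bound expectations at time $\tau$ by sums over $\mathcal W$. These sums involve only the laws at single times, so we may couple different times as we please.

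Take independent uniform variables $\xi_j$ and set $\tilde S_n^j=Q_n(\xi_j)$, using the quantile function appropriate to stream $j$. For each $n$, the vector $(\tilde S^j_n)_j$ has the law of $(S^j_n)_j$. A tilde will mark any quantity computed from these variables.

Fix $d$, take $\delta$ from Lemma 5.1, and let $\Omega$ be the event that every $\xi_j$ lies in $[e^{-\delta c_1\kappa},1-e^{-\delta c_1\kappa}]$. Then $P(\Omega^c)\le2Je^{-\delta c_1\kappa}$. Let $g_n\in[0,J^K]$ be a function of $n$ and $(S_n^j)_j$. If $\log J/\kappa$ is at most a small constant depending on $d$ and $K$, then
$$Eg_\tau\le\sum_{n\in\mathcal W}Eg_n+o(1)\le E\Big[\sum_{n\in\mathcal W}\tilde g_n;\Omega\Big]+o(1).\tag{5.2}$$
By Lemma 5.1(a), on $\Omega$,
$$\tilde G_n\text{ and each }\tilde U^s_n\text{ visit any interval }[x,x+1)\text{ at most }q\text{ times in }\mathcal W.\tag{5.3}$$

**Lemma 5.2.** *There is $C$ such that, for each $d\ge2$, the following hold if $\log J/\kappa$ is at most a small constant depending on $d$:*
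$$P(G_\tau\ge y)\le Ce^{-\theta_0y}+o(1)\quad(y\ge0),\qquad E\sum_{B\ne B^*}e^{t_B-Z^B_\tau}\le \frac Cd+o(1).$$

**Proof.** If $\tau=n+1$ and $G_\tau\ge y$, the walk that was minimal at time $n$ jumps by at least $y+|G_n|$. By (C),
$$P(G_\tau\ge y)\le Ce^{-\theta_0y}\sum_{n\in\mathcal W}Ee^{-\theta_0|G_n|}+o(1).$$
The sum is bounded by (5.2) and (5.3), which proves the first claim.

For the second, define $\Theta^s_n$ by
$$\sum_{B\in\mathcal N_s(A)}e^{-Z^B_n}=e^{-U_n^s}(1+\Theta_n^s).$$
Then $1+\Theta^2_n=(1+\Theta^0_n)(1+\Theta_n^1)$. Apply (5.2) to
$$g_n=\mathbf 1\{G_n\ge0\}\Big(\sum_Be^{t_B-Z^B_n}-e^{-G_n}\Big)\le J^2.$$
The smaller of two positive numbers is at most their geometric mean, so
$$g_n\le\sum_{s\in\mathcal S}e^{-|U^s_n-t_s|}\Theta^s_n+\mathbf 1\{\mathcal S=\{0,1\}\}\prod_{s=0,1}e^{-|U^s_n-t_s|/2}.\tag{5.4}$$

Let $\xi_{(1)}\le\xi_{(2)}\le\cdots$ be the ordered uniforms within the signal group or the noise group. By Lemma 5.1(b), on $\Omega$ the corresponding $\tilde\Theta_n^s$ is at most $e^2\sum_{i\ge2}(\xi_{(1)}/\xi_{(i)})^d$, which does not depend on $n$. We have
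$$P(\xi_{(1)}/\xi_{(i)}\ge z)=(1-z)^{i-1},\tag{5.5}$$
so this bound has mean at most $e^2/(d-1)$. By (5.3) and the independence of the two groups, the first term of (5.4) contributes at most $C/d$.

For the second term, Lemma 5.1(b) shows that on $\Omega$ the condition $\tilde U^1_n\in[x,x+1]$ confines $\log\xi_{(1)}$ to an interval of length $3/d$. The density of $\log\xi_{(1)}$ is at most $1$, since $jv(1-v)^{j-1}\le1$ for every group size $j$. So for each $n$, the factor with $s=1$ has mean at most $C/d$ on the signal part of $\Omega$. The factor with $s=0$ is independent of it, and has a bounded sum over $n$ on the noise part of $\Omega$, by (5.3). ∎

### 5.3 An optimal stopping inequality

Let $L_s=I_s\zeta_s$, which is Lorden's $L$-number, and put
$$Y_n=\sum_{s\in\mathcal S}\frac1{L_s}\sum_{B\in\mathcal N_s(A)}e^{t_B-Z^B_n}.$$
The next lemma is a form of the argument of Lorden (1977), with two remainder terms retained to obtain uniqueness.

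**Lemma 5.3.** *Every integrable stopping time $\rho$ satisfies*
$$E[\rho+Y_\rho]\ge E[\tau+e^{-G_\tau}/L_{s^*}]+E[\,|G_\rho|;\rho<\tau]+E[1-e^{-G_\tau};\rho>\tau].$$

**Proof.** Let $Z$ be one of the walks, with ladder epoch $\sigma$ and number $L$. We first show that
$$1-Ee^{-Z_\nu}\le L\,E\nu\tag{5.6}$$
for every integrable, possibly randomized, stopping time $\nu$. Let $L^*\le1$ be the least constant for which this holds. By (2.4), $L^*\ge L$.

Given $0<L'<L^*$, choose $\nu\ge1$ with $1-Ee^{-Z_\nu}\ge L'E\nu$. Run independent copies of $\nu$ in succession until the elapsed time $\nu^*$ is at least $\sigma$. Each copy starts when $e^{-Z}\ge1$, so Fatou's lemma gives $1-Ee^{-Z_{\nu^*}}\ge L'E\nu^*$. In particular $E\nu^*\le1/L'$.

Since $e^{-Z_\sigma}\le1$, we also have $Ee^{-Z_\sigma}-Ee^{-Z_{\nu^*}}\le L^*E(\nu^*-\sigma)$. Subtracting gives
$$LE\sigma=1-Ee^{-Z_\sigma}\ge L^*E\sigma-(L^*-L')/L'.$$
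Letting $L'\uparrow L^*$ proves (5.6).

On $\{\rho<\tau\}$, take the minimizing walk at time $\rho$ and wait until it exceeds its current value. This takes mean time $E\sigma$. It lowers the mean of that walk's term in $Y$ by $e^{|G_\rho|}E\sigma$, and it does not raise the mean of any other term. The net gain is at least $|G_\rho|$.

Repeat this step until a time $\rho^*\ge\tau$ is reached, and put $\rho^*=\rho$ on $\{\rho\ge\tau\}$. At most $\tau$ steps are needed, and Fatou's lemma gives
$$E[\rho+Y_\rho]\ge E[\rho^*+Y_{\rho^*}]+E[\,|G_\rho|;\rho<\tau].$$
Finally, keep only the term of $B^*$ in $Y_{\rho^*}$ and apply (5.6) from time $\tau$. This gives
$$E[\rho^*+Y_{\rho^*}]\ge E[\tau+e^{-G_\tau}/L_{s^*}]+E[(1-e^{-G_\tau})(\rho^*-\tau)],$$
and $\rho^*-\tau\ge1$ when $\rho>\tau$. ∎

### 5.4 Proof of Proposition 2.1

Since $\log J=o(\kappa)$, Lemma 5.2 holds for every $d$. Its second expectation is therefore $o(1)$.

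For (i), fix $H>2\sup|h_s|$ and let $B^\circ$ be the minimizer at time $\sigma^\circ=\tau_A(t-H)$. From that time on, $\sum_{B\ne B^\circ}e^{t_B-Z^B_n}$ is a nonnegative martingale with mean $o(1)$. By the maximal inequality,
$$\inf_{n\ge\sigma^\circ}\min_{B\ne B^\circ}(Z^B_n-t_B)\to\infty\quad\text{in probability}.$$

The overshoot at $\sigma^\circ$ is tight by Lemma 5.2, and the overshoots of a single walk are tight. So, with probability tending to $1$, $\tau_A(t+h)$ is the first time from $\sigma^\circ$ on at which $Z^{B^\circ}$ reaches its level, and $B^\circ$ is still the minimizer then. This also holds for $h=0$, whence $p_s(t+h)=p_s(t)+o(1)$.

At time $\sigma^\circ$, this walk has at least $H/4$ left to travel, except with probability $Ce^{-\theta_0H/4}+o(1)$. Apply the renewal theorem to it, letting $H\to\infty$ after $\kappa\to\infty$. For bounded continuous $\psi$ we get
$$E[\psi(G_\tau);s^*=s]=p_s(t)E\psi(\chi_s)+o(1).\tag{5.7}$$
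By (2.2) and Lemma 5.2, $e^{t_s}\mathcal E_s(t)=E[e^{-G_\tau};s^*=s]+o(1)$. This proves (i). Equation (5.7) also gives
$$E[e^{-G_\tau}/L_{s^*}]=\sum_sp_s(t)/I_s+o(1).\tag{5.8}$$

For (ii), apply Lemma 5.3 with $\rho=\tau_A(t+h)$, and again with the two barriers interchanged. By (i) and (5.8),
$$\sum_s\frac{p_s(t)(1-e^{-h_s})}{I_s}-o(1)\le\Phi(t+h)-\Phi(t)\le\sum_s\frac{p_s(t)(e^{h_s}-1)}{I_s}+o(1).$$
Divide $h$ into a fixed number of equal steps and add the inequalities. Letting the number of steps grow proves (ii).

For (iii), put $\rho=T$ on $\{D=A\}$. On $\{D\ne A\}$, add to $T$ the time $\tau_A(t+\kappa)$ computed from the observations after $T$. By (2.3), $E\rho=ET+o(1)$. By (2.2),
$$EY_\rho\le\sum_se^{t_s}x_s(A)/L_s+CJ^2e^{-\kappa}.$$
In view of (5.8), it remains to bound the last two terms of Lemma 5.3.

Fix $z\in(0,1]$. Since $\chi_s$ has a bounded density, (5.7) shows that $\tau_A(t-z)=\tau_A(t+z)$ except with probability $Cz+o(1)$. When these times coincide, $G_n<-z$ for all $n<\tau$, and $G_\tau\ge z$. The two terms therefore sum to at least
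$$\tfrac z2\{P(\rho\ne\tau)-Cz\}-o(1).$$
Along any subsequence on which $P(\rho\ne\tau)$ converges, optimizing over $z$ gives the lower bound $c_0P(\rho\ne\tau)^2-o(1)$. Since $P(\rho\ne T)\to0$, this proves (2.5). ∎

### 5.5 Proof of Lemma 3.1

Lemma 5.2 with $d=2$ gives (3.3), with $C_0$ and $H$ independent of $M$ and of the two group sizes.

Let $K_n$ count the noise walks within $1$ of their minimum $U^0_n$. By Lemma 5.1(b), on $\Omega$ we have $\tilde K_n\le\#\{i:\xi_{(i)}\le5\xi_{(1)}\}$. This count has a geometric tail by (5.5). For small $\gamma_M$, (5.2) and (5.3) therefore give
$$E[K_\tau^{2M};G_\tau<H]=O(1).\tag{5.9}$$

Now delete $M$ noise streams, and mark the quantities of the remaining system with primes. Let $\pi_n$ refer to a noise walk. Apply (5.2) to
$$g_n=\mathbf 1\{0\le G'_n<H,\ \pi_n(U_n'^{\,0})<\eta/J\}.$$
Choose $\gamma>0$ with $J\ge e^{\gamma\kappa}$ eventually, and use Lemma 5.1(c) with $\delta'=\gamma/(2c_2)$. On $\Omega$, $\tilde g_n=1$ forces the smallest noise uniform either to exceed $e^{-\gamma\kappa/2}$ or to be less than $C\eta/J$. These events have probabilities $o(1)$ and at most $C\eta$. By (5.3) and (3.3), a small fixed $\eta$ therefore gives
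$$P\{G'_{\tau'}<H,\ \pi_{\tau'}(U'^{\,0}_{\tau'})\ge\eta/J\}\ge1/4.$$

The deleted walks are independent of the remaining system. Hence, with probability at least $(\eta/J)^M/4$, we have $G'_{\tau'}<H$ and all $M$ deleted walks lie in $(U'^{\,0}_{\tau'},U'^{\,0}_{\tau'}+1]$ at time $\tau'$. On this event $\tau=\tau'$, because $G_n\le G_n'$ for all $n$, with equality at $\tau'$.

Summing over the possible deleted sets gives
$$E\Big[\binom{K_\tau}{M};G_\tau<H\Big]\ge\frac14\binom{J-m}{M}\Big(\frac\eta J\Big)^M.$$
The right side is bounded away from $0$, and the integrand vanishes off $\Gamma$. The Cauchy–Schwarz inequality and (5.9) now give $\liminf P(\Gamma)>0$. ∎

## 6. Discussion

### What distinguishes the metrics

In the regimes studied here, a metric enters the third-order theory only through the penalty it assigns to a smallest possible error. FWE assigns the same penalty to all such errors, while FDR assigns $1/r$ to one false rejection among $r$. When $u-\ell\le1$, each type of error occurs at only one value of $r$, and a change of levels absorbs the difference. This includes slippage problems, where $\ell=0$ and $u=1$. When $u-\ell\ge2$, no change of levels does.

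### Limits of the results

The rules in Theorems 3.1 and 4.1 are nonrandomized, but the competitors in Theorems 3.2 and 4.2 use randomization. The thresholds contain $o(1)$ terms, so at a given pair of levels they must be calibrated, for instance by the importance sampling method of Song and Fellouris (2017).

Theorem 3.2 shows that the range $\log J=o(\kappa)$ is sharp for the gap rule. It does not treat $\gamma>\gamma_0$, and it does not identify a third-order minimax procedure when $\log J$ is proportional to $\kappa$. We have also not treated lattice or heterogeneous streams when $J$ grows, or bounds $\ell<u$ when $\log\alpha\not\sim\log\beta$.
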